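# Less than a Single Pass Suffices to Estimate the Optimality Gap of a Lipschitz Linear Model, but Barely

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient methods can minimize a convex finite sum in less than one pass when the gradient noise is small relative to the number of terms. In high dimension, minimization can require almost all of the data. We ask whether one can still find out how far a given point is from optimal. We consider averages of $n$ convex 1-Lipschitz losses of linear predictors over the unit ball, where the second-moment matrix of the features has spectral norm at most one. The data and the dimension are otherwise arbitrary. We show that the optimality gap can be estimated within $\epsilon$ from $n/\log^{(k)}n$ data points, where $\log^{(k)}$ is the $k$-fold iterated logarithm. Here $k=O(1/\epsilon)$ in general and $k=O(1/\sqrt\epsilon)$ for 1-smooth losses. Conversely, for small fixed $\epsilon$ and large $n$, every procedure needs $n/\log^{(k)}n$ points, with $k=\Omega(1/\epsilon)$ for least absolute deviations and $k=\Omega(1/\sqrt\epsilon)$ for logistic regression. These bounds count data accesses only, and our estimator is not computationally efficient.

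## 1 Introduction

Logistic regression, support vector machines and robust regression all lead to finite sums of the form

$$f^*=\min_{\|x\|\le1}f(x),\qquad f(x)=\frac1n\sum_{i=1}^n\ell_i(\langle a_i,x\rangle),\tag{1}$$

with features $a_i\in\mathbb R^d$ and convex 1-Lipschitz losses $\ell_i$. We scale the features so that $\Sigma=\frac1n\sum_ia_ia_i^T\preceq I$, which makes $f$ 1-Lipschitz.

Lei and Jordan [16] asked when a finite sum can be handled without reading all of its terms. Their stochastically controlled stochastic gradient (SCSG) method solves smooth unconstrained problems at cost $O(\mathcal H\|x_0-x^*\|^2/\epsilon^2)$, where $\mathcal H$ is the mean squared norm of the component gradients at the optimum. For the losses in (1), $\mathcal H\le\operatorname{tr}\Sigma$, and projected stochastic gradient descent has the analogous cost $O(\operatorname{tr}\Sigma/\epsilon^2)$.

These costs are below one pass only when the effective dimension $\operatorname{tr}\Sigma$ is much smaller than $n$. Some restriction is necessary: Proposition 1 shows that finding an $\epsilon$-optimal point can require $(1-5\epsilon)n$ data points.

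Many decisions do not need a minimizer. To decide whether a model $\tilde x$ should be retrained, or whether a set of features has any predictive value, it is enough to know the gap

$$\Delta(\tilde x)=f(\tilde x)-f^*.$$

We show that this number can be estimated to any fixed accuracy from a vanishing fraction of the data, for every instance of (1) with $\Sigma\preceq I$. We also show that the fraction vanishes only as an iterated logarithm. Up to constant factors, the number of logarithms equals the iteration count of an accelerated full-gradient method. Table 1 collects the results.

| Task | Losses | Sufficient | Necessary |
|---|---|---|---|
| Find an $\epsilon$-optimal point | Lipschitz, smooth or not | $n$ | $(1-5\epsilon)n$ |
| Estimate the gap within $\epsilon$ | Lipschitz | $n/\log^{(\lceil C/\epsilon\rceil)}n$ | $n/\log^{(\lfloor c/\epsilon\rfloor)}n$ |
| Estimate the gap within $\epsilon$ | Lipschitz and smooth | $n/\log^{(\lceil C/\sqrt\epsilon\rceil)}n$ | $n/\log^{(\lfloor c/\sqrt\epsilon\rfloor)}n$ |

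Table 1: Worst-case number of data points read when $\Sigma\preceq I$. The constants $c,C$ are absolute. The last two lower bounds hold for small $\epsilon$ and $n\ge n_0(\epsilon)$.

The upper bound follows from a simulation theorem that does not use convexity. A bounded number of full passes, each applying a bounded and slightly randomized function to every data point, can be reproduced from a small subsample. The lower bound shows that the price of this simulation, a tower of exponentials whose height is proportional to the number of passes, is unavoidable.

Section 2 gives the model, earlier work and the estimator. Section 3 states the results and Section 4 discusses their limits. The proofs are in the Appendix.

## 2 Notation, Assumptions and Algorithm

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\wedge,\vee$ for minimum and maximum. Let $A$ be the matrix with rows $a_i^T$, and let $K=AA^T/n$. The symbols $\log^{(k)}$ and $\exp^{(k)}$ denote the $k$-fold iterates of $t\mapsto1\vee\ln t$ and $t\mapsto e^t$. The least $k$ with $\log^{(k)}n=1$ is $\log^*n$. We use the following assumptions.

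**A1** Each $\ell_i$ is convex and 1-Lipschitz.

**A2** $\|K\|\le1$, or equivalently $\Sigma\preceq I$.

**A3** Each $\ell_i$ has a 1-Lipschitz derivative.

Assumption A2 only fixes the scale. For $G$-Lipschitz losses, a ball of radius $r$ and arbitrary features, accuracy $\epsilon$ in the results under A1 and A2 becomes $\epsilon Gr\|\Sigma\|^{1/2}$.

A procedure knows $n$, $d$, $\epsilon$ and a point $\tilde x$ of the unit ball. *Reading* component $i$ reveals the pair $(a_i,\ell_i)$. The procedure may be randomized and adaptive. Its cost is the number of components it reads, which corresponds to the communication cost in [16]. Computation on components already read is free.

### 2.1 Related Work

Validation methods and stopping rules in stochastic programming [18, 15, 1] attach confidence bounds to an optimization run on a sample. We are interested in samples too small for such a run to succeed.

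The closest work is that of Kong and Valiant [14]; see also Dicker [8]. For the squared loss and i.i.d. data with moment conditions, they estimate the best achievable error from $O(\sqrt d)$ samples when the covariance is known. When it is unknown and the labels follow a linear model, they use $d^{1-c(\epsilon)}$ samples. They also treat classification with Gaussian features under a logistic model. We make no distributional assumption and allow every convex Lipschitz loss. Our lower bound shows that polynomial savings do not survive in this generality.

Hayashi and Yoshida [11] estimate the minimum of a quadratic function in constant time, under entrywise bounds that correspond to $K_{ij}=O(1/n)$. For distributions on a finite alphabet, estimating a fundamental limit can be cheaper than attaining it by one logarithmic factor [21, 13].

Several of our tools are classical. Signed weights that undo subsampling go back to Good and Toulmin [10]. Band-limited kernels are standard in deconvolution [9], and the norm we use on entire functions is Bargmann's [2]. Bravyi et al. [4] use operator norms to control the variance of subsampled products of matrices. The lower bound draws on Nesterov's chain [19], moment matching [17, 5] along a hidden direction [7], and the second moment method [12]. To our knowledge, the variance inequality for nonlinear rounds (Lemma 1) and the nested hiding construction (Lemma 4) are new.

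### 2.2 The Estimator

We first describe the full-data computations to be simulated. Let

$$\phi(u)=\frac3{2\pi}\Big(\frac{\sin u}{u}\Big)^4,\qquad\phi_\delta(u)=\frac1\delta\,\phi\Big(\frac u\delta\Big).$$

The function $\phi$ is a probability density with second moment $3/4$. Let $\xi_{t,i}$ be independent draws from it, which we call the jitter.

A *row program* with $m$ rounds and parameters $\Gamma,M\ge1$ and $\delta\in(0,1]$ computes vectors $c_1,\dots,c_m\in[-1,1]^n$ by

$$\alpha_t=\sum_{s<t}w_{ts}c_s,\qquad z_t=K\alpha_t,\qquad c_{t,i}=\sigma_{t,i}(z_{t,i}+\delta\xi_{t,i}).\tag{2}$$

The $w_{ts}$ are known scalars with $\sum_s|w_{ts}|\le\Gamma$. Each $\sigma_{t,i}:\mathbb R\to[-1,1]$ is measurable and is determined by component $i$. For a given $\lambda\in[0,1]$, the output is

$$Q(c)=\frac Mn\sum_{i=1}^nc_{m,i}+\frac\lambda{2n}\alpha_m^TK\alpha_m.\tag{3}$$

For $S_1,\dots,S_m\subseteq[n]$, let $V(S_1,\dots,S_m)$ be the mean output when $c_{t,i}$ is forced to be $0$ for all $i\notin S_t$. This number depends only on the components in $\bigcup_tS_t$.

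**Algorithm 1** Signed subsampling

**Inputs:** A row program and a rate $p\in(0,1]$.

1. For $t=1,\dots,m$, form $\mathcal I_t$ by including each index independently with probability $p$.
2. Read the components in $\bigcup_t\mathcal I_t$.

**Output:**
$$\hat V=\sum_{S_1\subseteq\mathcal I_1,\dots,S_m\subseteq\mathcal I_m}V(S_1,\dots,S_m)\prod_{t=1}^m\Big(\frac1p\Big)^{|S_t|}\Big(1-\frac1p\Big)^{|\mathcal I_t\setminus S_t|}.$$

## 3 Analysis

The absolute values of the weights in Algorithm 1 have an exponentially large sum, so the analysis has to capture cancellation. The following lemma does this for one coordinate. It dominates the effect of subsampling by that of a complex Gaussian perturbation.

Throughout, $\zeta$ denotes a standard circular complex Gaussian variable or vector, independent of everything else. An entire function is *admissible* if $|g(c)|\le Be^{B\|c\|}$ for some $B$.

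**Lemma 1** *Let $\sigma:\mathbb R\to[-1,1]$ be measurable. Let $\eta$ equal $1/p$ with probability $p$ and $0$ otherwise. For admissible $g:\mathbb C\to\mathbb C$, define*

$$(\mathcal Tg)(z)=g(0)+\eta\int_{\mathbb R}\big(g(\sigma(u))-g(0)\big)\phi_\delta(u-z)\,du,\qquad z\in\mathbb C.$$

*Then $\mathcal Tg$ is admissible. For real $z$, $h\ge0$, $\xi\sim\phi$ and $h'=\frac{256}pe^{16h/\delta^2}$,*

$$\mathbb E\big|(\mathcal Tg)(z+\sqrt h\,\zeta)\big|^2\le\mathbb E\big|g\big(\sigma(z+\delta\xi)+\sqrt{h'}\,\zeta\big)\big|^2.$$

The inequality has constant one, so it can be applied to all $n$ coordinates without loss.

### 3.1 Upper Bounds

**Theorem 1** *Assume A2. For a row program and a rate $p$, set*

$$h_0=0,\qquad h_t=\frac{256}p\exp\Big(\frac{16(1+\Gamma^2)h_{t-1}}{\delta^2}\Big).$$

*Let $c$ be generated by (2) on the full data. Then for every real $q$,*

$$\mathbb E(\hat V-q)^2\le\mathbb E(Q(c)-q)^2+\frac{2(M+\Gamma^2)^2h_m^2}n.$$

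The numbers $h_t$ grow very fast, but they do not depend on $n$ or $d$. Applying the theorem to an accelerated gradient method gives our first main result.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $\epsilon\in(0,1)$ and assume A1 and A2. Put $k=\lceil C/\epsilon\rceil$, or $k=\lceil C/\sqrt\epsilon\rceil$ if A3 also holds. For all $n$ and $d$, a nonadaptive procedure reads at most $n/\log^{(k)}n$ components and returns $\hat\Delta$ with*

$$\mathbb P\big(|\hat\Delta-\Delta(\tilde x)|\le\epsilon\big)\ge0.9.$$

If $|\ell_i(0)|\le1$ for all $i$, then $O(\epsilon^{-2})$ further reads estimate $f(0)$, and hence the optimal value $f^*=f(0)-\Delta(0)$. Taking $k$ near $\frac12\log^*n$ gives the following consequence.

**Corollary 1** *Under A1 and A2, any fixed positive fraction of a pass suffices to estimate the gap, with probability 0.9, within $O(1/\log^*n)$ as $n\to\infty$. If A3 also holds, the error is $O(1/(\log^*n)^2)$.*

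### 3.2 Lower Bounds

A standard example with orthogonal features shows that minimization admits no such saving.

**Proposition 1** *Suppose that a procedure reads at most $T$ components and returns a feasible $\hat x$ with $\mathbb E\Delta(\hat x)\le\epsilon$, for every instance with $d=n$ that satisfies A2 and has logistic losses $\ell_i(z)=\ln(1+e^{-z})$. Then $T\ge(1-5\epsilon)n$.*

Our second main result shows that the number of logarithms in Theorem 2 has the right order.

**Theorem 3** *There are absolute constants $c,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $n\ge n_0(\epsilon)$. Consider either*

1. *least absolute deviations, $\ell_i(z)=|z-b_i|$ with $b_i\in\{0,1\}$, and $k=\lfloor c/\epsilon\rfloor$; or*
2. *logistic regression, $\ell_i(z)=\ln(1+e^{-z})$, and $k=\lfloor c/\sqrt\epsilon\rfloor$.*

*No procedure that reads at most $n/\log^{(k)}n$ components estimates $\Delta(0)$ within $\epsilon$, with probability at least $2/3$, on all such instances with $d\le n$ that satisfy A2. The same is true for $f^*$.*

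The hard instance is a chain of hidden directions, and the gap reveals whether the two ends of the chain agree in sign. Each link contains rare rows with a large component along the hidden directions. These rows hardly affect a Lipschitz loss, but they cancel all low-degree statistics that would reveal the sign carried by the link. A link with $D$ rows then leaks only $\exp(-D^{\Omega(1)})$ correlation with its output direction. The next link can therefore be exponentially larger and still have a hidden input.

## 4 Discussion

Theorem 2 does not extend to arbitrary convex subsets of the ball. Take a binary linear code of rate at most $1/10$ and dual distance $\Omega(n)$, written in $\{\pm1\}^n$. Let the feasible set be its convex hull scaled by $n^{-1/2}$, and let $a_i=\sqrt n\,s_ie_i$ and $\ell_i(z)=-z$. Then $f^*=-1$ when $s$ is a random codeword, while $f^*\ge-1/2$ with high probability when $s$ is uniform. Fewer reads than the dual distance cannot distinguish the two cases.

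Three questions remain open.

- Direct evaluation of Algorithm 1 takes time exponential in the sample size. We do not know whether $o(n)$ reads suffice in polynomial time.
- We determine the number of logarithms only up to a constant factor, so the two bounds on the number of reads are not within a constant of each other.
- Our lower bound needs a sampling rate that is small in terms of $\epsilon$. It does not show that the rates in Corollary 1 are optimal at a fixed fraction of a pass.

## Appendix A: Technical Proofs

### A.1 Analysis of Algorithm 1

We use two facts about an admissible function $G$.

First, $\mathbb EG(c+\zeta')=G(c)$ for every centered circular complex Gaussian vector $\zeta'$, by the mean value property. Jensen's inequality then shows that

$$\mathbb E|G(c+\zeta')|^2\text{ is nondecreasing in the covariance of }\zeta'.\tag{4}$$

Second, in one variable the monomials $\zeta^r$ are orthogonal and $\mathbb E|\zeta|^{2r}=r!$. Hence

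$$\mathbb E|g(c+\sqrt h\,\zeta)|^2=|g(c)|^2+\sum_{r\ge1}\frac{h^r|g^{(r)}(c)|^2}{r!}.\tag{5}$$

**Proof [Lemma 1]** For complex $w$ we have $|\sin w/w|\le e^{|\operatorname{Im}w|}(1\wedge|w|^{-1})$. Therefore

$$\int_{\mathbb R}|\phi_\delta(u-z)|\,du\le2e^{4|\operatorname{Im}z|/\delta},\tag{6}$$

and $\mathcal Tg$ is admissible.

Let $X=(\mathcal Tg)(z+\sqrt h\zeta)$, $c=\sigma(z+\delta\xi)$ and $\omega=\max_{v\in[-1,1]}|g(v)-g(0)|$. The mean value property and $\mathbb E\eta=1$ give $\mathbb EX=\mathbb Eg(c)$. Since $\operatorname{Im}\zeta\sim N(0,\frac12)$, (6) gives

$$\mathbb E|X|^2\le|\mathbb EX|^2+\mathbb E|X-g(0)|^2\le\mathbb E|g(c)|^2+\frac8pe^{16h/\delta^2}\omega^2=\mathbb E|g(c)|^2+\frac{h'\omega^2}{32}.$$

Let $\mathcal R(c)$ be the series in (5) with $h'$ in place of $h$. For $c,v\in[-1,1]$, Taylor expansion at $c$ and the Cauchy–Schwarz inequality give

$$|g(v)-g(c)|^2\le\mathcal R(c)\,(e^{4/h'}-1)\le8\mathcal R(c)/h'.$$

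Thus $\omega^2\le32\mathcal R(c)/h'$ for every $c\in[-1,1]$. It follows that $\mathbb E|X|^2\le\mathbb E[|g(c)|^2+\mathcal R(c)]$, which is the claim by (5). ■

**Proof [Theorem 1]** Let $\mathcal T_{t,i}$ be the operator of Lemma 1 with $\sigma=\sigma_{t,i}$ and $\eta=I(i\in\mathcal I_t)/p$. It replaces the variable $c_{t,i}$ by the variable $z_{t,i}$. Write $z_t=U_tc_{<t}$. By A2, $\|U_t\|\le\Gamma$.

Regard $Q$ as a polynomial on $\mathbb C^{mn}$ and define

$$G_m=Q-q,\qquad\tilde G_t(c_{<t},z_t)=\Big(\prod_{i=1}^n\mathcal T_{t,i}\Big)G_t,\qquad G_{t-1}(c_{<t})=\tilde G_t(c_{<t},U_tc_{<t}).$$

All these functions are admissible by (6), and $G_t$ depends only on the sets $\mathcal I_{t+1},\dots,\mathcal I_m$. For real $z$,

$$(\mathcal Tg)(z)=(1-\eta)g(0)+\eta\,\mathbb Eg(\sigma(z+\delta\xi)).$$

Expanding the products shows that $G_0=\hat V-q$.

Now let $c$ be the full-data process (2), independent of the sets $\mathcal I_t$. Put $h=(1+\Gamma^2)h_{t-1}$ and let $\zeta,\zeta'$ be independent. Then

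$$\begin{aligned}
\mathbb E\big|G_{t-1}(c_{<t}+\sqrt{h_{t-1}}\,\zeta)\big|^2
&\le\mathbb E\big|\tilde G_t(c_{<t}+\sqrt h\,\zeta,\ z_t+\sqrt h\,\zeta')\big|^2\\
&\le\mathbb E\big|G_t(c_{<t}+\sqrt h\,\zeta,\ c_t+\sqrt{h_t}\,\zeta')\big|^2\\
&\le\mathbb E\big|G_t(c_{<t}+\sqrt{h_t}\,\zeta,\ c_t+\sqrt{h_t}\,\zeta')\big|^2.
\end{aligned}$$

The first inequality is (4), because $(\zeta,U_t\zeta)$ has covariance at most $(1+\Gamma^2)I$.

For the second, condition on $c_{<t}$, $\zeta$ and the later index sets. The operators $\mathcal T_{t,i}$ act on different variables, so they commute. The coordinates of $c_t$ are conditionally independent. We may therefore apply Lemma 1 to $i=1,\dots,n$ in turn, each time holding the randomness of all other coordinates fixed.

The third inequality is (4) again, since $h\le h_t$.

Chaining over $t$ gives $\mathbb E(\hat V-q)^2\le\mathbb E|Q(c+\sqrt{h_m}\zeta)-q|^2$. The terms of degree zero, one and two in $\zeta$ are orthogonal. On $[-1,1]^{mn}$ we have $\|\nabla Q\|\le(M+\Gamma^2)/\sqrt n$, so the linear term contributes at most $h_m(M+\Gamma^2)^2/n$. The quadratic term contributes at most $h_m^2\Gamma^4\|K\|_F^2/(2n^2)\le h_m^2\Gamma^4/(2n)$. Since $h_m\ge1$, the theorem follows. ■

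### A.2 Estimating the Gap

**Proof [Theorem 2]** Subtract $\ell_i(\langle a_i,\tilde x\rangle)$ from $\ell_i$, so that $\Delta(\tilde x)=-f^*$. Let $\epsilon_1=1/\lceil4/\epsilon\rceil$.

*A full-data method.* Under A3, set $\beta=1$ and $\bar\ell_i=\ell_i$. Otherwise set $\beta=1/\epsilon_1$ and smooth the losses as in [20], taking $\bar\ell_i(z)=\min_u\{\ell_i(u)+\frac\beta2(u-z)^2\}$. In both cases $\bar\ell_i$ is convex, 1-Lipschitz and $\beta$-smooth. The corresponding objective $\bar f$ is $\beta$-smooth and satisfies $f-\epsilon_1\le\bar f\le f$.

For each $\lambda\in\{\epsilon_1,2\epsilon_1,\dots,1\}$, let $F_\lambda=\bar f+\frac\lambda2\|\cdot\|^2$, with minimizer $x_\lambda$. Put $L=\beta+1$ and run

$$y_1=x_0=0,\qquad x_t=y_t-\nabla F_\lambda(y_t)/L,\qquad y_{t+1}=x_t+\pi_t(x_t-x_{t-1}).$$

By [3, Theorem 4.4], a fixed sequence $\pi_t\in[0,1]$ guarantees

$$F_\lambda(x_N)-F_\lambda(x_\lambda)\le2L\|x_\lambda\|^2/(N+1)^2.$$

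Take $N=\lceil\sqrt{8L/\epsilon_1}\rceil$, and let $x^*$ solve (1). Since $\|x_\lambda\|^2\le2+2\|x_\lambda-x^*\|^2$ and $F_\lambda$ is $\lambda$-strongly convex,

$$F_\lambda(x_N)\le F_\lambda(x_\lambda)+\tfrac\lambda2\|x_\lambda-x^*\|^2+\tfrac{\epsilon_1}2\le F_\lambda(x^*)+\tfrac{\epsilon_1}2.$$

Hence $q_\lambda=f(x_N)+\frac\lambda2(\|x_N\|^2-1)$ is at most $f^*+\frac32\epsilon_1$ for every $\lambda$.

Problem (1) has a Lagrange multiplier $\lambda^*\ge0$ with $f(x)+\frac{\lambda^*}2(\|x\|^2-1)\ge f^*$ for all $x$. Because $f$ is 1-Lipschitz, $\lambda^*\le1$. A grid point in $[\lambda^*,\lambda^*+\epsilon_1]$ then has $q_\lambda\ge f^*-\epsilon_1/2$. Therefore

$$\big|\max_\lambda q_\lambda-f^*\big|\le\tfrac32\epsilon_1.\tag{7}$$

*The row program.* Let $m=N+1$ and $\Gamma=4^N$. For $t\le N$, put $\sigma_{t,i}=\bar\ell_i'$ and $c^\circ_{t,i}=\bar\ell_i'(\langle a_i,y_t\rangle)$, so that $\nabla\bar f(y_t)=A^Tc_t^\circ/n$. By induction, each $y_t$ and $x_t$ is a combination of these gradients with known coefficients of total absolute value at most $\Gamma$. So there are weights $w_{ts}$ for which the jitter-free recursion (2) has $y_t=A^T\alpha_t/n$ for $t\le N$, and $x_N=A^T\alpha_m/n$.

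Let $M=(\Gamma+1)^2/\epsilon_1$. Let $\sigma_{m,i}$ be $\ell_i/M$ clipped to $[-1,1]$, and put $c_{m,i}^\circ=\sigma_{m,i}(\langle a_i,x_N\rangle)$. We have $|\ell_i(\langle a_i,x_N\rangle)|\le|\langle a_i,x_N-\tilde x\rangle|$ and $\|x_N\|\le\Gamma$. By A2, clipping changes the average loss by at most $(\Gamma+1)^2/M$. Thus

$$|Q(c^\circ)-\lambda/2-q_\lambda|\le\epsilon_1.\tag{8}$$

With jitter, $e_t=\|c_t-c_t^\circ\|/\sqrt n$ satisfies $e_t\le\beta(\Gamma\max_{s<t}e_s+\delta\|\xi_t\|/\sqrt n)$. Also $|Q(c)-Q(c^\circ)|\le(M+\Gamma^2)\max_te_t$. It follows that

$$\mathbb E(Q(c)-Q(c^\circ))^2\le m(M+\Gamma^2)^2(2\beta\Gamma)^{2m}\delta^2.$$

Choose $\delta$ so that the right side equals $\epsilon_1^3/40$. Then $\Gamma$, $M$ and $1/\delta$ are all at most $\exp(O(\epsilon^{-2}))$.

*Subsampling.* Let $\Lambda=\log^{(k)}n$. If $\Lambda=1$, read everything. Otherwise $n=\exp^{(k)}(\Lambda)$. Set $p=1/(20m\Lambda)$ and

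$$P=\frac{256}p\ \vee\ \frac{16(1+\Gamma^2)}{\delta^2}\ \vee\ \frac{80(M+\Gamma^2)^2}{\epsilon_1^3}.$$

Since $h_t\le Pe^{Ph_{t-1}}$, induction gives $h_t\le\exp^{(2t)}(P)$. Hence $Ph_m^2\le\exp^{(2m+1)}(P)$. Moreover, $P\le\Lambda\exp(O(\epsilon^{-2}))\le\exp^{(j)}(\Lambda)$ for some $j=O(m)$.

We have $m=O(1/\epsilon)$, and $m=O(1/\sqrt\epsilon)$ under A3. A large enough $C$ therefore ensures $k\ge2m+1+j$, and then $Ph_m^2\le n$. Theorem 1 with $q=Q(c^\circ)$ gives

$$\mathbb E(\hat V_\lambda-Q(c^\circ))^2\le\epsilon_1^3/20.$$

Use the same index sets for all $1/\epsilon_1$ values of $\lambda$. By Markov's inequality and a union bound, all the errors $|\hat V_\lambda-Q(c^\circ)|$ are at most $\epsilon_1$ with probability at least $19/20$. On this event, (7) and (8) show that $\hat\Delta=-\max_\lambda(\hat V_\lambda-\lambda/2)$ has error at most $3.5\epsilon_1\le\epsilon$.

Finally, return $0$ without reading anything if $\sum_t|\mathcal I_t|>n/\Lambda$. This has probability at most $1/20$. ■

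### A.3 Lemmas for the Lower Bound

Fix $\mu\in(0,1)$. In this subsection, "large" and "small" may depend on $\mu$, while $C_0$ and $c_0$ are absolute constants. Put $\theta(0)=1$ and $\theta(j)=j^2/\mu$ for $j\ge1$.

**Lemma 2** *For each integer $t\ge1$ there are a random variable $J\in\{0,\dots,t\}$ and signs $\tau(j)$, with $\tau(0)=1$, such that*

$$\mathbb E\big[\tau(J)\theta(J)^{2r}\big]=0\quad(1\le r\le t),\qquad\mathbb E\big[\theta(J)^2(1+J^5)\big]\le C_0-1.$$

**Proof [Lemma 2]** Let $v_j=\theta(j)^2$. Lagrange interpolation at the nodes $v_1,\dots,v_t$, evaluated at $1$, gives $\sum_jL_jv_j^{r-1}=1$ for $1\le r\le t$, where $L_j=\prod_{i\ne j}\frac{1-v_i}{v_j-v_i}$. We have

$$|L_j|\le\prod_{i\ne j}\frac{i^2}{|j^2-i^2|}\prod_{i\ne j}\frac{i^2}{j^2+i^2}\le\frac{2\,(t!)^2}{(t-j)!\,(t+j)!}\cdot2^{-(j-1)}\le4\cdot2^{-j}.$$

Give $J=0$ weight $1$ and $J=j$ weight $|L_j|/v_j$, and normalize. Put $\tau(j)=-\operatorname{sign}L_j$. The moment identities follow from the interpolation formula. The last expectation is at most $1+4\sum_{j\ge1}2^{-j}(1+j^5)$. ■

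**Links.** Given unit vectors $u,u'\in\mathbb R^D$, let $t=\lfloor D^{1/25}\rfloor$ and draw the following independently.

- Draw i.i.d. copies $J_1,\dots,J_D$ of $J$. Reset all of them to $0$ unless
$$\sum_i\theta(J_i)^2(1+J_i^5)\le C_0D.\tag{9}$$
By Hoeffding's inequality, a reset has probability at most $\exp(-\mu^4D/(2t^{18}))$.
- Draw uniform signs $\chi_1,\dots,\chi_D$.
- Draw a standard Gaussian $D\times2D$ matrix $Z$. Reset it to $0$ if $\|Z\|>4\sqrt D$. This has probability at most $e^{-D/2}$, because $\mathbb P(\|Z\|>\sqrt D+\sqrt{2D}+s)\le e^{-s^2/2}$ [6].

Put $\theta_i=\chi_i\theta(J_i)$ and $\tau_i=\tau(J_i)$. The *link* between $u$ and $u'$ is the matrix with rows

$$(\theta_iu,\ -\tau_i\theta_iu')+\mu Z_i,\qquad i\in[D].$$

After the resets, (9) and $\|Z\|\le4\sqrt D$ always hold. Replacing $\chi_i$ by $-\tau_i\chi_i$ shows that the law of a link is symmetric in its two sides.

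The *sample* of a link consists of a set $S$, containing each index independently with probability $p$, and the rows indexed by $S$. A *null sample* has independent $N(0,\mu^2I)$ rows instead.

**Hidden vectors.** Let $u$ be a random unit vector in $\mathbb R^D$ and let $Y$ be an observation. The *overlap* of $(u,Y)$ is $\rho=\langle u,\tilde u\rangle$, where $u$ and $\tilde u$ are i.i.d. given $Y$. Note that $\mathbb E\rho=\mathbb E\|\mathbb E[u\mid Y]\|^2\ge0$.

We call the pair *$\gamma$-hidden* if

$$\mathbb E\rho\le\gamma\quad\text{and}\quad\mathbb P(\sqrt D|\rho|>s)\le5e^{-s^2/8}\ \text{ for all }s\ge0.$$

We call it *diffuse* if $\mathbb Ee^{c_0D\rho^2}\le2$, with $c_0$ as in the next lemma.

**Lemma 3** *There is an absolute constant $c_0>0$ with the following property. Take $N$ independent $\gamma$-hidden pairs in dimension $D$, with $ND\gamma^2\le1$. Concatenate the vectors, divide by $\sqrt N$, and collect the observations. The resulting pair is diffuse in dimension $ND$.*

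**Proof [Lemma 3]** The new overlap $\rho$ is the average of independent overlaps $\rho_1,\dots,\rho_N$. Thus

$$\sqrt{ND}\,\rho=\frac1{\sqrt N}\sum_i\sqrt D(\rho_i-\mathbb E\rho_i)+\sqrt{ND}\,\mathbb E\rho.$$

The first term is a normalized sum of independent centered variables with bounded sub-Gaussian norms. Its sub-Gaussian norm is therefore bounded by an absolute constant [22, Proposition 2.6.1]. The second term lies in $[0,1]$. ■

In particular, a uniform vector in $\{\pm D^{-1/2}\}^D$ with no observation is diffuse.

**Lemma 4** *Let $p\le p_0(\mu)$ be small and $D\ge D_0(\mu)$ be large. Let $(u,Y)$ and $(u',Y')$ be independent diffuse pairs in dimension $D$, and let $\mathcal S$ be the sample of a link between $u$ and $u'$.*

1. *The law of $(Y,Y',\mathcal S)$ is within total variation distance $0.06$ of the law in which $\mathcal S$ is an independent null sample.*
2. *If $u'$ is uniform on $\{\pm D^{-1/2}\}^D$ and $Y'$ is empty, then $(u',(Y,\mathcal S))$ is $2^{-t/3}$-hidden.*

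**Proof [Lemma 4]** We first omit the reset of $Z$, and restore it at the end.

*The second moment.* Let $\mathbb P_0$ be the law with an independent null sample. Given all hidden variables, the sampled rows are a Gaussian shift of null rows. For two such shifts, the product of the likelihood ratios has null mean $e^X$, where

$$X=\mu^{-2}\sum_{i\in S}\theta_i\tilde\theta_i(\rho+\tau_i\tilde\tau_i\rho').$$

Here tildes denote a conditionally independent copy given $(Y,Y',S)$, and $\rho,\rho'$ are the overlaps of the two input pairs. The variables $\rho$, $\rho'$, $S$, $(\theta,\tau)$ and $(\tilde\theta,\tilde\tau)$ are independent.

Let $r^2=\rho^2+\rho'^2\le2$ and $|a|\le2$. Averaging over the signs $\chi_i$ bounds the conditional mean of $e^{aX}$ by $\exp(4\mu^{-4}r^2\sum_{i\in S}\theta_i^2\tilde\theta_i^2)$. Use $\theta_i^2\tilde\theta_i^2\le(\theta_i^4+\tilde\theta_i^4)/2$, and separate the types at a level $j_0\ge1$. By (9),

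$$\sum_{i\in S}\theta_i^2\tilde\theta_i^2\le\frac{j_0^8}{\mu^4}|S|+\frac{C_0D}{\mu^2j_0}.$$

Let $\nu=c_0/200$. Choose $j_0$ with $4C_0/(\mu^6j_0)\le\nu/2$, and put $B=4j_0^8/\mu^8$. For $p\le\nu e^{-2B}/2$,

$$\mathbb E_Se^{Br^2|S|}\le\exp\big(pD(e^{Br^2}-1)\big)\le\exp(pDr^2e^{2B})\le e^{\nu Dr^2/2}.$$

Diffuseness and Jensen's inequality now give

$$\mathbb Ee^{aX}\le\mathbb Ee^{\nu D(\rho^2+\rho'^2)}\le2^{1/100}\le1.01\qquad(|a|\le2).\tag{10}$$

The $\chi^2$-divergence from $\mathbb P_0$ is $\mathbb Ee^X-1\le0.01$, so the distance in part 1 is at most $0.05$.

*The new overlap.* In part 2, let $\mathcal L_v$ be the likelihood ratio of $(Y,\mathcal S)$ given $u'=v$, relative to $\mathbb P_0$. Let $v,\tilde v$ be independent draws from the law of $u'$, and put $\mathcal L=\mathbb E_v\mathcal L_v$. The overlap $\rho^+$ of $(u',(Y,\mathcal S))$ satisfies

$$\mathbb EH(\rho^+)=\mathbb E_0[\mathcal N_H/\mathcal L],\qquad\mathcal N_H=\mathbb E_{v,\tilde v}\big[H(\langle v,\tilde v\rangle)\mathcal L_v\mathcal L_{\tilde v}\big].$$

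If $H$ is an indicator or the identity, then $0\le\mathcal N_H\le\mathcal L^2$. For the identity, this holds because $\mathcal N_H=\|\mathbb E_v[v\mathcal L_v]\|^2$. In both cases,

$$\mathbb EH(\rho^+)\le\mathbb E_0\sqrt{\mathcal N_H}\le\big(\mathbb E[H(\rho')e^X]\big)^{1/2}.\tag{11}$$

Hoeffding's inequality gives $\mathbb P(\sqrt D|\rho'|>s)\le2e^{-s^2/2}$. By (10), (11) and the Cauchy–Schwarz inequality,

$$\mathbb P(\sqrt D|\rho^+|>s)\le2e^{-s^2/8}.$$

*The mean overlap.* Let $T_t$ be the Taylor polynomial of degree $t$ of the exponential. Then $|e^X-T_t(X)|\le2^{-t}e^{2|X|}$, and by (10) this has mean at most $3\cdot2^{-t}$.

Let $X^\circ$ be $X$ computed without resetting the $J_i$ or the $\tilde J_i$. We claim that $\mathbb E[\rho'T_t(X^\circ)]=0$. Expand $T_t(X^\circ)$ into monomials. Since $\rho'$ is symmetric, only monomials with an odd power of $\rho'$ can contribute. In such a monomial, some index $i$ contributes a factor $\tau_i\theta_i^r$ with $1\le r\le t$, and this factor is independent of the others. Its mean is zero by symmetry when $r$ is odd, and by Lemma 2 when $r$ is even. This proves the claim.

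Both $|X|$ and $|X^\circ|$ are at most $2Dt^4/\mu^4$, and they are equal unless a reset occurs. Since $t\le D^{1/25}$, for large $D$ we get

$$\big|\mathbb E[\rho'T_t(X)]\big|\le4e\Big(\frac{2Dt^4}{\mu^4}\Big)^t\exp\Big(-\frac{\mu^4D}{2t^{18}}\Big)\le2^{-t}.$$

By (11), $\mathbb E\rho^+\le2\cdot2^{-t/2}$.

*Resetting $Z$.* The reset changes the joint law of the hidden vectors and the observations by at most $e^{-D/2}$ in total variation. This proves part 1 for large $D$.

In part 2, the conditional laws of $u'$ given the observation change by at most $2e^{-D/2}$ on average. So the law of $\rho^+$ changes by at most $3e^{-D/2}$. The tail of $\sqrt D|\rho^+|$ vanishes for $s\ge\sqrt D$. For smaller $s$ it is at most $2e^{-s^2/8}+3e^{-D/2}\le5e^{-s^2/8}$. The mean is at most $2\cdot2^{-t/2}+6e^{-D/2}\le2^{-t/3}$ for large $D$. ■

### A.4 Proofs of the Lower Bounds

**Proof [Theorem 3]** Fix $k\ge1$ and let $R=4k+3$. We choose $\mu$ below, depending only on $k$, and then let $n\to\infty$. Put $\Lambda=\log^{(k)}n$ and $p=2/\Lambda$.

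*The instance.* Let $W$ be the largest power of two with $(R+2)W\le n$. Let $D_1$ be the largest power of two that is at most $1/p$, and set

$$D_{l+1}=W\wedge2^{\lfloor D_l^{1/30}\rfloor},\qquad1\le l\le2k+1.$$

For large $n$ this sequence is nondecreasing, $D_2\ge\Lambda$, and $D_{l+2}\ge W\wedge e^{D_l}$. Hence $D_{2k+2}=W$. Extend it symmetrically by $D_{R+1-l}=D_l$.

Divide the $d=(R+1)W$ coordinates into layers $0,\dots,R$, each indexed by $[W]$. Give every coordinate an independent uniform sign $s_{l,j}$. Let $b\in\{\pm1\}$ be the hypothesis. Let $c_1\in(0,1]$ be an absolute constant and let $\omega\in(0,1]$, both fixed below. There are three kinds of rows.

- *Link rows.* For $1\le l\le R$, split $[W]$ into consecutive groups $G$ of size $D_l$. For each group, take an independent link between $s_{l-1,G}/\sqrt{D_l}$ and $s_{l,G}/\sqrt{D_l}$. Multiply it by $c_1\sqrt{n/D_l}$, and place it on the coordinates $G$ of layers $l-1$ and $l$.
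- *Anchor rows.* For $j\in[W]$, take $c_1\omega\sqrt n\,s_{0,j}e_{0,j}$ and $b\,c_1\omega\sqrt n\,s_{R,j}e_{R,j}$.
- *Zero rows.* Add enough of these to reach $n$ rows.

Finally, permute the components uniformly at random.

By (9), each scaled link has norm at most $c_1\sqrt n(\sqrt{2C_0}+4)$. Each coordinate meets two links, or one link and one anchor. So A2 always holds if $c_1$ is small enough.

*The value.* Let $f^\circ$ be the objective obtained by replacing each link row, before scaling, by $\chi_i(u,-u')$. Consider a link of size $D$ supported on a set of coordinates $E$. By (9), $\sum_{i:J_i\ne0}|\theta_i|\le C_0\mu D$. Together with $\|Z\|\le4\sqrt D$, this shows that the replacement changes the predictions of the link by $O(\mu\sqrt{nD}\,\|x_E\|)$ in $\ell_1$ norm. Summing over links by the Cauchy–Schwarz inequality gives

$$\sup_{\|x\|\le1}|f(x)-f^\circ(x)|=O(\mu),\tag{12}$$

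with an absolute constant.

Put $y_{l,j}=\sqrt n\,s_{l,j}x_{l,j}$. Write $\bar y_{l,G}$ and $\bar y_l$ for its averages over a group and over a layer. The prediction of a replaced row is $c_1\chi_i(\bar y_{l-1,G}-\bar y_{l,G})$. The point $y\equiv1$ is feasible, and $W/n\ge1/(2R+4)$.

In case 1, take $\omega=1$. Give the anchors response $1$ and all other rows response $0$. If $b=1$, the point $y\equiv1$ has $f^\circ(x)-f(0)=-2c_1W/n$. If $b=-1$, Jensen's inequality gives, for every $x$,

$$f^\circ(x)-f(0)\ge\frac{c_1W}n\Big(\sum_{l=1}^R|\bar y_{l-1}-\bar y_l|-(\bar y_0-\bar y_R)\Big)\ge0.$$

In case 2, take $\omega=c_1/(4R)$. Write the loss as $\ln2-z/2+\psi(z)$, where $\psi(z)=\ln\cosh(z/2)$. The function $\psi$ is even and convex, and $0\le\psi(z)\le z^2/8$. For $|v|\le\frac12$, its conjugate at $v$ is the relative entropy of a coin with bias $\frac12+v$ from a fair coin, which is at most $4v^2$. Hence $\psi(z)\ge vz-4v^2$.

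Because the signs $\chi_i$ are independent, the sum of all replaced link rows, divided by $n$, has mean squared norm at most $2/D_1$. With probability $1-o(1)$, the terms $-z/2$ of these rows therefore contribute at most $\mu$ on the whole ball. We absorb them into (12).

If $b=1$, the point $y\equiv1$ then lowers the objective from $f(0)$ by at least $\frac34c_1\omega W/n$. If $b=-1$, put $z_l=c_1(\bar y_{l-1}-\bar y_l)$. By Jensen's inequality, any point lowers the objective by at most

$$\frac Wn\sum_{l=1}^R\Big(\frac\omega2z_l-\psi(z_l)\Big)\le\frac WnR\omega^2=\frac14c_1\omega\frac Wn.$$

Now choose $\mu$ to be a small enough absolute multiple of $R^{-2}$. With probability $1-o(1)$, the gap $\Delta(0)$ lies in one of two fixed ranges, according to the value of $b$. The ranges are separated by $\Omega(1/R)$ in case 1 and by $\Omega(1/R^2)$ in case 2. For $k$ as in the theorem and $c$ small enough, the separation exceeds $2\epsilon$. An accurate procedure therefore identifies $b$ with probability at least $2/3-o(1)$ under each hypothesis.

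*Indistinguishability.* Because of the random permutation, an adaptive procedure sees components drawn uniformly without replacement. Reveal instead each component independently with probability $p$, together with its position in the construction. With probability $1-o(1)$, at least $n/\Lambda$ components are revealed, and the procedure can then be simulated from them. It remains to compare the laws of the revealed data for $b=\pm1$.

Replace $s_l$ by $bs_l$ in all layers $l\ge2k+2$. This preserves the law of the signs. The law of a link is also unchanged when both of its vectors change sign. After this substitution, $b$ appears only in the central link $l=2k+2$, where it multiplies the right-hand vector. The parts of the instance on the two sides of that link are independent, and their laws do not depend on $b$.

Consider the left part. A single sign $s_{0,j}$, observed through its anchor with probability $p$, is $p$-hidden in dimension one.

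For $1\le l\le2k+1$ and a group $G$ of size $D_l$, let $Y_{l,G}$ collect the samples of the left anchors and of the links of levels at most $l$ that lie over $G$. The groups are nested. So for fixed $l$, the pairs $(s_{l,G}/\sqrt{D_l},Y_{l,G})$ are independent across groups.

We claim that each such pair is $\gamma_l$-hidden, where $\gamma_0=p$ and $\gamma_l=2^{-\lfloor D_l^{1/25}\rfloor/3}$. For large $n$, the choice of group sizes gives $D_l\gamma_{l-1}^2\le1$ for $1\le l\le2k+2$. If the claim holds at level $l-1$, Lemma 3 shows that the input $s_{l-1,G}/\sqrt{D_l}$, with its lower-level observations, is diffuse. The signs $s_{l,G}$ are independent of this input, so part 2 of Lemma 4 proves the claim at level $l$.

One more application of Lemma 3 shows that the left-hand vector of the central link, with all observations on its side, is diffuse. By symmetry the same holds on the right, and multiplication by $b$ does not change an overlap.

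Part 1 of Lemma 4 now places the revealed data under both hypotheses within distance $0.06$ of a common law. Their total variation distance is at most $0.12$. Identifying $b$ as above would require distance at least $1/3-o(1)$, which is a contradiction.

Since $f(0)$ is the same constant in all these instances, the conclusion also holds for $f^*$. ■

**Proof [Proposition 1]** Let $a_i=\sqrt n\,s_ie_i$ with independent uniform signs, and let $\ell$ be the logistic loss. Then $K=I$ and $f^*\le\ell(1)$.

We may assume that exactly $T=\varphi n$ components are read. Given the observations, the unread signs are uniform, so their expected loss is at least $\ell(0)$. On the components that were read, use the tangent bound $\ell(z)\ge\ell(1)+\ell'(1)(z-1)$ and the inequality $\frac1n\sum_{i\text{ read}}\langle a_i,\hat x\rangle\le\sqrt\varphi$. Since $\ell(0)-\ell(1)\ge0.37$, $|\ell'(1)|\le0.27$ and $\sqrt\varphi-\varphi\le(1-\varphi)/2$,

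$$\epsilon\ge\mathbb E\Delta(\hat x)\ge0.37(1-\varphi)-0.27(\sqrt\varphi-\varphi)\ge(1-\varphi)/5.\qquad■$$
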